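\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathbb{S}}
\newcommand{\Ob}{\bm{O}}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{An Argument Principle for Contracting Lipschitz Systems: From Stable Inversion to Inner--Outer Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the count of non-minimum-phase zeros from transfer functions to nonlinear dynamics. We consider square, time-invariant, discrete-time systems that are contracting and have globally Lipschitz state and output maps. No smoothness, relative degree or normal form is needed. Suppose that output increments dominate a multiple of input increments in total energy, which is the counterpart of having no zeros on the unit circle. We prove that the system then has a global, possibly noncausal, inverse whose dependence on past and future decays exponentially. It also has an integer index, equal to the number of unstable zeros of its linearization along every trajectory where one exists. The index adds under series connection and vanishes exactly when the inverse is causal. For this class of systems we obtain a necessary and sufficient condition for robust invertibility and a necessary and sufficient Nyquist criterion. Under the same energy inequality, a factorization into a linear all-pass factor and a nonlinear minimum-phase factor exists if and only if least-squares tracking always has a unique solution. When the index is positive, an arbitrarily small static perturbation can destroy it. Once the number of channels is doubled by zero padding, an exact factorization always exists with a nonlinear inner factor arbitrarily close to a pure delay.
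\end{abstract}

\begin{IEEEkeywords}
Contraction Theory, Stable Inversion, Non-Minimum-Phase Systems, Nyquist Criterion, Inner--Outer Factorization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{hree} facts govern the inversion of a square, stable, rational transfer matrix with no zeros on the unit circle. It has a bounded two-sided inverse. A single integer, the number of unstable zeros, decides whether that inverse is causal. And those zeros can be collected in an all-pass factor.

Zhang, Wang and Manchester \cite{zwm} recently introduced robust invertibility as an incremental, nonlinear version of the minimum-phase property. They gave sufficient conditions for it and built the BiLipREN model class from recurrent equilibrium networks \cite{ren}. For non-minimum-phase plants they proposed models of the form
\begin{equation}\label{eq:io}
\Pc=\Ob\circ\G,
\end{equation}
with $\Ob$ a linear all-pass filter and $\G$ robustly invertible. In this paper we determine how much of the linear theory survives in their setting. The first two facts survive in full. The third holds only for a special class of plants, which we characterize.

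\subsection{Stable Inversion}
Bounded noncausal inverses of nonlinear systems were constructed in \cite{dcp}, for smooth systems in normal form whose internal dynamics are close to a hyperbolic linear system. Nonlocal results are available when the internal dynamics split into parts that are convergent in forward and in reverse time \cite{pavlov}. Global surjectivity questions for invertible continuous-time systems are studied in \cite{liu}.

In operator terms, the issue is whether an inverse inherits off-diagonal decay. For matrices this is classical \cite{demko}, and Sun \cite{sun} proved a nonlinear version for differentiable, strictly monotone maps. We need neither monotonicity nor derivatives, and the existence of the inverse is part of our conclusion.

\subsection{Counting Unstable Zeros}
The scaled relative graph (SRG) \cite{ryu} has been developed into a nonlinear Nyquist diagram in \cite{chaffey}. The stability test there is sufficient. As in the homotopy argument of \cite{iqc}, it asks for separation along an entire scaling of the loop gain. The linear Nyquist criterion needs separation only at the actual gain, because it also counts encirclements. We supply such a count for nonlinear systems.

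Its closest relatives are the splitting theory of linear cocycles \cite{sacker} and the index of one-dimensional cellular automata \cite{gnvw}. For continuously differentiable systems, constancy of the count can be deduced from continuity of the linearization. That argument is unavailable for ReLU networks and other nonsmooth models. We replace it by ergodicity of white noise together with a fixed-point argument.

\subsection{Nonlinear Inner--Outer Factorization}
In the theory of Ball and Helton \cite{ball}, see also \cite{vds}, the inner factor is nonlinear and preserves energy relative to one equilibrium. The construction requires a suitably regular solution of a Hamilton--Jacobi type equation. It is observed in \cite{zwm} that, by the Mazur--Ulam theorem, an inner factor that preserves all distances must be affine. This identifies the form of such a factor, but leaves open whether it exists.

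\subsection{Contributions}
All results concern square, time-invariant, discrete-time systems with exponentially fading memory. These include contracting state-space models with globally Lipschitz maps.
\begin{itemize}
\item We show that one energy inequality, \eqref{eq:below} below, is necessary and sufficient for a global inverse with exponentially decaying memory and preview (Theorem~\ref{thm:inv}).
\item Under that inequality we prove an argument principle. All linearizations have the same number of unstable zeros, and this index is additive and is zero exactly when the inverse is causal (Theorem~\ref{thm:index}).
\item For contracting, globally Lipschitz state-space models we deduce necessary and sufficient conditions for robust invertibility and for incremental stability under unity feedback (Theorem~\ref{thm:robust}, Corollary~\ref{cor:nyq}).
\item Under \eqref{eq:below} we characterize the plants that admit \eqref{eq:io} (Theorem~\ref{thm:io}). All plants satisfying \eqref{eq:below} have a zero-padded factorization with a nearly linear inner factor (Theorem~\ref{thm:pad}) and a finite-memory approximate inverse for internal model control (Proposition~\ref{prop:imc}).
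\end{itemize}

{\bf Notation.} Signals are maps $\mathbb Z\to\R^m$. Let $\T$ be the space of signals of at most polynomial growth, and $\ell_2$ the square-summable ones, with norm $\|\cdot\|$. The subspaces of $\ell_2$ supported on $t\ge0$ and on $t<0$ are $\ell_+$ and $\ell_-$, with projections $\Pi_\pm$. The norm over $[0,T]$ is $\|\cdot\|_T$, the delay is $(Su)_t=u_{t-1}$, and $B(r)$ is the closed ball of radius $r$ about $0$. Almost everywhere (a.e.) on $\T$ refers to the law of standard Gaussian white noise. The letter $c$ denotes constants that depend only on the system and may change between occurrences.

\section{Problem Formulation}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),
\end{equation}
with $x_t\in\R^n$ and $u_t,y_t\in\R^m$. Let $\Pc^a$ be its input--output map from $x_0=a$.

\begin{assum}\label{as}
The maps $f,h$ are globally Lipschitz. The system is contracting: there are $\kappa\ge1$ and $\alpha\in(0,1)$ such that any two solutions with the same input satisfy $|x_t-x_t'|\le\kappa\alpha^t|x_0-x_0'|$.
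\end{assum}
Zero input then has a unique equilibrium, and we shift coordinates so that $f(0,0)=0$ and $h(0,0)=0$.

\begin{defn}[{\cite[Def.~2]{zwm}}]\label{def:ri}
System \eqref{eq:sys} is \emph{robustly invertible} if $h(x,\cdot)$ is bijective for each $x$ and there is $\lambda>0$ such that
\begin{subequations}\label{eq:ri}
\begin{align}
\|(\Pc^b)^{-1}(\Pc^au+e)-u\|_T&\le\lambda(|a-b|+\|e\|_T),\label{eq:ria}\\
\|\Pc^a((\Pc^b)^{-1}y+e)-y\|_T&\le\lambda(|a-b|+\|e\|_T)\label{eq:rib}
\end{align}
\end{subequations}
for all states $a,b$, signals $u,y,e$ and horizons $T$.
\end{defn}

\begin{prob}\label{p1}
Under Assumption~\ref{as}, find necessary and sufficient conditions for robust invertibility, and for a robust inverse when preview is allowed.
\end{prob}
\begin{prob}\label{p2}
Determine which systems admit the factorization \eqref{eq:io}, and what can replace it for the others.
\end{prob}

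\section{Background}
\subsection{Localized Operators}
\begin{defn}
An operator $\F:\T\to\T$ is \emph{localized} if it commutes with $S$, fixes $0$, and for some $C>0$ and $\alpha\in(0,1)$ satisfies
\begin{equation}\label{eq:loc}
|(\F u)_t-(\F u')_t|\le C\sum_s\alpha^{|t-s|}|u_s-u_s'|.
\end{equation}
A \emph{plant} is a causal localized operator. A plant is \emph{outer} if it is bijective and its inverse is a plant.
\end{defn}
Compositions of localized operators are localized. For a plant only the terms $s\le t$ are needed in \eqref{eq:loc}, so its incremental $\ell_2$ gain is at most
\[
\nu:=C/(1-\alpha).
\]

Under Assumption~\ref{as}, changing the initial state and then one input sample at a time gives
\begin{equation}\label{eq:ss}
|(\Pc^au-\Pc^bu')_t|\le C\alpha^t|a-b|+C\sum_{s=0}^t\alpha^{t-s}|u_s-u_s'|
\end{equation}
for some $C$, and the same bound holds for the states. Starting at rest at time $-N$ and letting $N\to\infty$ therefore defines a plant $\Pc$. Its restriction to $\ell_+$ is $\Pc^0$.

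\begin{defn}
A plant $\Pc$ is \emph{bounded below} by $\mu>0$ if
\begin{equation}\label{eq:below}
\|\Pc u-\Pc u'\|\ge\mu\|u-u'\|
\end{equation}
for all finitely supported $u,u'$.
\end{defn}
Inequality \eqref{eq:below} counts the whole output energy, whereas the inverse Lipschitz property of \cite{zwm} is imposed on every truncation. A delay satisfies only the former. For a stable linear system, \eqref{eq:below} holds for some $\mu$ exactly when there are no zeros on the unit circle.

Truncation and dominated convergence extend \eqref{eq:below} to $u,u'\in\T$ with $u-u'$ finitely supported. By continuity it then holds whenever $u-u'\in\ell_2$.

\subsection{Linearizations}
A localized $\F$ is \emph{differentiable at} $u\in\T$ if each map $v\mapsto\F(u+v)_t$, restricted to signals supported in any finite window, is differentiable at $0$. The partial derivatives form a block matrix $A$ with $|A_{ts}|\le C\alpha^{|t-s|}$. Put $\F_\varepsilon v=(\F(u+\varepsilon v)-\F u)/\varepsilon$. By \eqref{eq:loc}, for each $t$,
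\begin{equation}\label{eq:blow}
(\F_\varepsilon v)_t\to(Av)_t\quad\text{uniformly on bounded sets of }\ell_\infty
\end{equation}
as $\varepsilon\to0$. The chain rule follows from \eqref{eq:blow}.

\begin{lem}\label{lem:der}
Let $\F$ be bijective, with $\F$ and $\F^{-1}$ localized. If $\F$ has derivative $A$ at $u$, then $A$ is invertible and $\F^{-1}$ has derivative $A^{-1}$ at $\F u$.
\end{lem}
\begin{proof}
The maps $\F_\varepsilon^{-1}$ satisfy \eqref{eq:loc} with the constants of $\F^{-1}$. For $v\in\ell_\infty$, \eqref{eq:blow} therefore gives $\F_\varepsilon^{-1}(Av)\to v$ coordinatewise. Hence $A$ is injective on $\ell_\infty$.

For $\eta\in\ell_\infty$ the signals $\F_\varepsilon^{-1}\eta$ are uniformly bounded, and by \eqref{eq:blow} each coordinatewise limit point $v$ solves $Av=\eta$. So $A$ is bijective and $\F_\varepsilon^{-1}\eta\to A^{-1}\eta$. The limit inherits \eqref{eq:loc}. Finally, a Lipschitz map on a finite-dimensional space whose directional derivative is linear is differentiable.
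\end{proof}

\subsection{Classical Results}
We use invariance of domain, Rademacher's theorem, the area formula, ergodicity of the shift on white noise, and the following three results.
\begin{itemize}
\item \emph{Schauder} \cite{granas}. A continuous map from a nonempty closed convex subset of a Banach space into a compact subset of that set has a fixed point. The relevant compact sets here are translates of $\{\eta\in\ell_+:|\eta_t|\le c\alpha^t\}$.
\item \emph{Efimov--Stechkin} \cite[Ch.~12]{deutsch}. Let $M$ be a subset of a Hilbert space. Suppose every point has a unique nearest point in $M$, and every minimizing sequence has a subsequence converging in $M$. Then $M$ is convex.
\item \emph{Toeplitz index} \cite{bottcher}. Let $\bm P(z)$ be square, rational, proper and stable, with $\det\bm P\ne0$ on $|z|=1$. The codimension of $\bm P\ell_+$ in $\ell_+$ is the number of zeros of $\det\bm P$ in $1<|z|\le\infty$, with multiplicity.
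\end{itemize}

\section{Global Stable Inversion}
\begin{thm}\label{thm:inv}
A plant $\Pc$ is bounded below if and only if it is a bijection of $\T$ with a localized inverse $\Rc$. If it is bounded below by $\mu$, then
\begin{equation}\label{eq:decay}
|(\Rc y)_t-(\Rc y')_t|\le\frac2\mu\sum_s\beta^{|t-s|}|y_s-y_s'|,
\end{equation}
where $\beta\in(0,1)$ depends only on $(C,\alpha,\mu)$.
\end{thm}
\begin{remark}
Every bounded reference, however large, is thus tracked exactly by a unique bounded input. Time invariance is needed: the causal isometry with $y_t=u_t$ for $t<0$, $y_0=0$ and $y_t=u_{t-1}$ for $t>0$ is not onto. The passage through periodic signals in the proof is borrowed from the theory of cellular automata \cite{hedlund}.
\end{remark}
\begin{proof}
A localized inverse is Lipschitz on $\ell_2$, which gives \eqref{eq:below}. Conversely, assume \eqref{eq:below}.

\emph{Decay.} Fix $u,u'\in\T$. Write $p_t=|u_t-u_t'|$, $q_t=|(\Pc u-\Pc u')_t|$ and $b_j=C\alpha^j$. For a finite interval $I$, let $u''$ equal $u'$ on $I$ and $u$ elsewhere. Compare $u''$ with $u'$ at times in $I$, and with $u$ at other times. This gives $\Pc u''-\Pc u=1_I(\Pc u'-\Pc u)+e$ with
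\[
|e_t|\le\sum_{s\le t}b_{t-s}|1_I(t)-1_I(s)|\,p_s .
\]
By \eqref{eq:below} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cut}
\begin{split}
\mu\|1_Ip\|&\le\|1_Iq\|+\|e\|,\\
\|e\|^2&\le\nu\sum_sp_s^2\sum_{j\ge0}b_j|1_I(s+j)-1_I(s)|.
\end{split}
\end{equation}
Choose $\theta\in(\alpha,1)$ so close to $1$ that
\[
\sum_{j\ge0}b_j(\theta^{-j}-1)\le\frac{\mu^2}{4\nu}.
\]
Square the first line of \eqref{eq:cut} and average over $I=[-r,r]$, $r\ge0$, with weights $(1-\theta)\theta^r$. The average of $1_I(s)$ is $\theta^{|s|}$. The intervals are nested, so the average of $|1_I(s+j)-1_I(s)|$ is
\[
\bigl|\theta^{|s+j|}-\theta^{|s|}\bigr|\le(\theta^{-j}-1)\theta^{|s|}.
\]
Hence
\[
\mu^2\sum_s\theta^{|s|}p_s^2\le2\sum_s\theta^{|s|}q_s^2+\frac{\mu^2}2\sum_s\theta^{|s|}p_s^2 .
\]
All sums are finite by polynomial growth. With $\beta=\sqrt\theta$, and using time invariance, we obtain
\begin{equation}\label{eq:apriori}
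p_t\le\frac2\mu\sum_s\beta^{|t-s|}q_s .
\end{equation}
In particular, $\Pc$ is injective.

\emph{Surjectivity.} The $N$-periodic signals form a finite-dimensional space that $\Pc$ maps continuously into itself. By \eqref{eq:apriori} this map is injective with closed image. The image is open by invariance of domain, so the map is onto.

Given $y\in\T$, extend its restriction to $[-N,N]$ periodically to a signal $y^N$, and solve $\Pc u^N=y^N$. The $y^N$ obey a common polynomial bound and converge coordinatewise to $y$. By \eqref{eq:apriori}, the $u^N$ obey a common polynomial bound and converge coordinatewise to some $u$. Then $\Pc u=y$ by \eqref{eq:loc}, and \eqref{eq:apriori} becomes \eqref{eq:decay}.
\end{proof}

\section{The Index and Robust Invertibility}
In this section we first describe the unstable zero dynamics without coordinates. We then prove the argument principle and use it to complete the solution of Problem~\ref{p1}.

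\subsection{Hidden Past Inputs}
Let $\Pc$ be a plant bounded below by $\mu$, with inverse $\Rc$. For $y\in\T$ define the centred maps
\[
\Pc_yv=\Pc(\Rc y+v)-y,\qquad \Rc_y\eta=\Rc(y+\eta)-\Rc y .
\]
They are mutually inverse on $\ell_2$, fix $0$, and are $\nu$-Lipschitz and $1/\mu$-Lipschitz, respectively. The set
\[
W_y=\{w\in\ell_-:\Pc_yw\in\ell_+\}
\]
consists of the changes to the past input that leave the past output unchanged. Put
\[
\rho_y=\Pi_-\Rc_y|_{\ell_+},\qquad\sigma_y=\Pi_+\Pc_y|_{\ell_-}.
\]
Causality gives $\Pc_y(W_y+\ell_+)\subset\ell_+$ and
\begin{equation}\label{eq:retr}
\rho_y(\ell_+)\subset W_y,\qquad\rho_y\sigma_yw=w\quad(w\in W_y).
\end{equation}
For $\eta,v\in\ell_+$ and $w,w'\in\ell_-$, localization gives
\begin{align}
|(\rho_y\eta)_t|&\le c\beta^{|t|}\|\eta\|,\label{eq:tail1}\\
|(\Pc_y(w+v)-\Pc_y(w'+v))_t|&\le c\alpha^t\|w-w'\|\label{eq:tail2}
\end{align}
for $t<0$ and $t\ge0$, respectively. Here $c$ depends only on $(C,\alpha,\mu)$.

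Call $y$ \emph{regular} if $\Rc$ is differentiable at $y$. By Lemma~\ref{lem:der}, this is equivalent to $\Pc$ having a derivative $A_y$ at $\Rc y$. For regular $y$ let
\[
k(y)=\dim(\ell_+/A_y\ell_+),\qquad H_y=\Pi_-A_y^{-1}|_{\ell_+}.
\]
In view of the Toeplitz index formula, we call $k(y)$ the number of unstable zeros of the linearization. By \eqref{eq:blow} and \eqref{eq:tail1}, $H_y$ is the Fr\'echet derivative of $\rho_y$ at $0$.

\begin{lem}\label{lem:lin}
If $y$ is regular, then $k(y)=\operatorname{rank}H_y<\infty$ and $k(Sy)=k(y)$.
\end{lem}
\begin{proof}
Write $A=A_y$. It is causal, and $\ker H_y=A\ell_+$, so $k(y)=\operatorname{rank}H_y$. On $\ell_+$ we have $\Pi_+AH_y=I-A\Pi_+A^{-1}$. The right side is a projection with kernel $A\ell_+$. The left side is compact, because the entries of $H_y$ are square summable. Hence $k(y)$ is finite.

Finally, $AS\ell_+$ has codimension $m$ in $A\ell_+$, and $S\ell_+$ has codimension $m$ in $\ell_+$. So $\dim(S\ell_+/AS\ell_+)=k(y)$, which is the shift invariance.
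\end{proof}

The next lemma says that $W_y$ cannot be collapsed onto a smaller set by a small deformation.

\begin{lem}\label{lem:cover}
Let $y\in\T$, $\varepsilon>0$ and $\varepsilon'=\mu\varepsilon/(2\nu)$. Let $g:W_y\cap B(\varepsilon)\to W_y$ be continuous with $\|g(w)-w\|\le\varepsilon'$. Then the image of $g$ contains $W_y\cap B(\varepsilon')$.
\end{lem}
\begin{proof}
Fix $w_0\in W_y\cap B(\varepsilon')$. For $\eta\in\ell_+\cap B(\mu\varepsilon)$, write $\Rc_y\eta=w+v$ with $w\in W_y\cap B(\varepsilon)$ and $v\in\ell_+$. Put
\[
D(\eta)=\Pc_y(g(w)+v)-\Pc_y(w+v)\in\ell_+ .
\]
Both $\|D(\eta)\|$ and $\|\Pc_yw_0\|$ are at most $\mu\varepsilon/2$. By \eqref{eq:tail2}, $D$ takes values in a compact set. Schauder's theorem gives $\eta=\Pc_yw_0-D(\eta)$, that is, $\Pc_y(g(w)+v)=\Pc_yw_0$. Injectivity yields $g(w)=w_0$.
\end{proof}

\subsection{The Argument Principle}
\begin{thm}\label{thm:index}
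Every plant $\Pc$ that is bounded below has an integer $\ind\Pc\ge0$ with the following properties.
\begin{enumerate}
\item Almost every $y$ is regular. At \emph{every} regular $y$ we have $k(y)=\ind\Pc$, and $W_y\cap B(\varepsilon)$ has Hausdorff dimension $\ind\Pc$ for all small $\varepsilon$.
\item Let plants $\Pc_j$ share the constants $(C,\alpha,\mu)$ of $\Pc$, and let $\Pc_ju\to\Pc u$ coordinatewise for each finitely supported $u$. Then $\ind\Pc_j=\ind\Pc$ for all large $j$.
\item If the plants $\Pc_1,\Pc_2$ are bounded below, then $\ind(\Pc_2\circ\Pc_1)=\ind\Pc_1+\ind\Pc_2$.
\item $\Pc$ is outer if and only if $\ind\Pc=0$.
\item Let $\Pc$ come from \eqref{eq:sys} under Assumption~\ref{as}. Then $\ind\Pc\le n$. At any equilibrium where $f,h$ are differentiable, with linearization $\bm P(z)$, the number of zeros of $\det\bm P$ in $1<|z|\le\infty$ is $\ind\Pc$.
\end{enumerate}
\end{thm}
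\begin{remark}
Claim 2 contains a Rouch\'e theorem. If $\Pc'$ is a plant and $\Pc'-\Pc$ has incremental $\ell_2$ gain less than $\mu$, then the index is constant on the segment joining them. Since only pointwise convergence is required, Claim 2 also covers moving the biases of a ReLU network, as long as the constants stay uniform.
\end{remark}
\begin{proof}
By the theorems of Rademacher and Fubini, applied to each of the countably many output times and windows, a.e.\ $y$ is regular. The regular set is Borel. So is the function $k$, which is determined by the minors of $H_y$. By Lemma~\ref{lem:lin} and ergodicity, $k$ is a.e.\ equal to a constant. We define $\ind\Pc$ to be that constant, and call $y$ \emph{typical} if it is regular with $k(y)=\ind\Pc$.

We use the norm $\|y\|_\beta=\sum_s\beta^{|s|}|y_s|$ on $\T$. Every ball for this norm has positive probability. Indeed, the weighted tail of white noise beyond a large window is small with positive probability, independently of the finitely many coordinates inside the window. By \eqref{eq:decay}, each map $y\mapsto(\Rc y)_t$ is Lipschitz for $\|\cdot\|_\beta$.

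Claims 1) and 2): Fix any regular $y$, and write $k=k(y)$ and $H=H_y$. Let $\pi$ be the orthogonal projection onto $V=H\ell_+$. Choose a $k$-dimensional space $E\subset\ell_+$ of finitely supported signals on which $H$ is injective. Then choose $0<\delta\le\mu^2/(2\nu^2)$ such that $\nu\|H\eta\|\ge2\delta\|\eta\|$ on $E$.

Let $\rho',\sigma',W'$ belong to any plant with the constants of $\Pc$, centred at any signal. Suppose that
\begin{equation}\label{eq:close}
\|\rho'\eta-H\eta\|\le\delta\varepsilon\quad\text{for all }\eta\in\ell_+\cap B(\nu\varepsilon).
\end{equation}
We draw two conclusions.

(a) \emph{$W'\cap B(\varepsilon')$ has Hausdorff dimension at most $k$}, where $\varepsilon'=\mu\varepsilon/(2\nu)$. Let $w\in W'\cap B(\varepsilon)$. Since $w=\rho'\sigma'w$, \eqref{eq:close} gives $\|w-\pi w\|\le\delta\varepsilon$. The map $g(w)=\rho'\sigma'\pi w$ therefore moves $w$ by at most $\nu\delta\varepsilon/\mu\le\varepsilon'$. By Lemma~\ref{lem:cover}, $W'\cap B(\varepsilon')$ lies in $\rho'\sigma'(V)$, a Lipschitz image of $\R^k$.

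(b) \emph{$\pi\rho'(E\cap B(\nu\varepsilon))$ contains $V\cap B(\delta\varepsilon)$.} For $\zeta\in V\cap B(\delta\varepsilon)$, the map
\[
\eta\mapsto(H|_E)^{-1}(\zeta+H\eta-\pi\rho'\eta)
\]
sends $E\cap B(\nu\varepsilon)$ into itself. A fixed point satisfies $\pi\rho'\eta=\zeta$.

For all small $\varepsilon$, the map $\rho_y$ satisfies \eqref{eq:close} with $\delta/2$ in place of $\delta$. By (a) and (b), all small balls of $W_y$ about $0$ have Hausdorff dimension $k(y)$. This holds at every regular point of every plant that is bounded below.

Now fix such an $\varepsilon$, and let $\Pc_j$ be as in Claim 2, with inverses $\Rc_j$. By localization, $\Pc_ju\to\Pc u$ coordinatewise for all $u\in\T$. Applying \eqref{eq:decay} to
\[
\Rc_j\Pc u-u=\Rc_j\Pc u-\Rc_j\Pc_ju
\]
shows that $\Rc_j\to\Rc$ coordinatewise on $\T$. The set $y+B(\nu\varepsilon)$ is compact for $\|\cdot\|_\beta$, and for each $t$ the maps $(\Rc_j\,\cdot\,)_t$ have a common Lipschitz constant. So each coordinate converges uniformly on that set, and \eqref{eq:tail1} controls the remaining coordinates. Hence there is a $\|\cdot\|_\beta$-ball $U$ about $y$ such that \eqref{eq:close} holds for $\Pc_j$ centred at $y'$, for all $y'\in U$ and all large $j$.

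Fix such a $j$. Translation by a finitely supported signal preserves Gaussian null sets. By Fubini's theorem we can therefore choose $y'\in U$ such that $y'$, and also $y'+\eta$ for Lebesgue-a.e.\ $\eta\in E$, are typical for $\Pc_j$.

Small balls of $W'$ have dimension $\ind\Pc_j$, so (a) gives $\ind\Pc_j\le k$. If $k\geq1$, then by (b) and the area formula the Lipschitz map $\pi\rho':E\to V$ has a derivative of rank $k$ on a set of positive measure. At some $\eta$ in that set, $y'+\eta$ is typical. The derivative there is $\pi H'|_E$, where $H'$ is the operator $H_{y'+\eta}$ of $\Pc_j$. Thus $\ind\Pc_j\ge k$.

We have shown that $\ind\Pc_j=k(y)$ for large $j$. The constant sequence $\Pc_j=\Pc$ proves Claim 1, and Claim 2 follows.

Claim 3): Choose $y$ regular for both $\Pc_2$ and $\Pc_2\circ\Pc_1$. By Lemma~\ref{lem:der} and the chain rule, $\Pc_1=\Pc_2^{-1}\circ(\Pc_2\circ\Pc_1)$ is also differentiable along the corresponding trajectory. If $A_1,A_2$ are the two derivatives, codimensions add along $A_2A_1\ell_+\subset A_2\ell_+\subset\ell_+$. Now apply Claim 1.

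Claim 4): If $\Rc$ is causal, then $H_y=0$. Conversely, let $\ind\Pc=0$, let $t<0$, and let $\eta$ range over signals supported in $[0,N]$. For a.e.\ $y$, the Lipschitz map $\eta\mapsto\Rc(y+\eta)_t$ has zero derivative a.e., so it is constant. By density and continuity for $\|\cdot\|_\beta$, this holds for every $y$. Letting $N\to\infty$ and using time invariance shows that $\Rc$ is causal.

Claim 5): Let $x(w)$ be the state at time $0$ under the input $\Rc y+w$. For $w,w'\in W_y$, \eqref{eq:retr} and \eqref{eq:ss} give
\[
\mu\|w-w'\|\le\|\sigma_yw-\sigma_yw'\|\le c|x(w)-x(w')|.
\]
So $W_y$ is a Lipschitz image of a subset of $\R^n$, and $\ind\Pc\le n$ by Claim 1. At an equilibrium where $f,h$ are differentiable, $\Pc$ is differentiable at the constant input, with derivative $\bm P$. Claim 1 and the Toeplitz index formula finish the proof.
\end{proof}

\subsection{Robust Invertibility and a Nyquist Criterion}
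\begin{thm}\label{thm:robust}
Under Assumption~\ref{as}, system \eqref{eq:sys} is robustly invertible if and only if
\begin{enumerate}
\item for some $\mu>0$, $\|\Pc^au-\Pc^au'\|\ge\mu\|u-u'\|$ for all $a\in\R^n$ and $u,u'\in\ell_+$; and
\item $\ind\Pc=0$.
\end{enumerate}
The inverse system is then contracting, and it is $1/\mu$-Lipschitz on every truncation.
\end{thm}
\begin{remark}
Given the first condition, the second can be checked at a single equilibrium where $f,h$ are differentiable. It says that the linearization there is bi-proper and minimum-phase. Existence and contraction of the inverse are hypotheses in \cite[Thm.~1]{zwm}, and here they are conclusions.
\end{remark}
\begin{proof}
\emph{Necessity.} Taking $a=b$ in \eqref{eq:ria} gives
\begin{equation}\label{eq:trunc}
\|u-u'\|_T\le\lambda\|\Pc^au-\Pc^au'\|_T ,
\end{equation}
and hence the first condition. By time invariance and density, \eqref{eq:trunc} also gives $\|\Pi_-(u-u')\|\le\lambda\|\Pi_-(\Pc u-\Pc u')\|$ on $\ell_2$. So $\Rc$ is causal, and the index is zero.

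\emph{Sufficiency.} By Theorem~\ref{thm:index}, $\Pc^0$ is a homeomorphism of $\ell_+$. By \eqref{eq:ss}, $\Pc^a(\Pc^0)^{-1}-I$ maps all of $\ell_+$ into a compact set. Schauder's theorem shows that $\Pc^a$ is onto $\ell_+$ for every $a$. It is injective by the first condition.

In particular, $h(a,\cdot)$ is onto. Suppose $h(a,v)=h(a,v')$. By surjectivity we can continue from each of the states $f(a,v)$ and $f(a,v')$ with an $\ell_2$ input that produces zero output. Injectivity of $\Pc^a$ then gives $v=v'$. So the causal inverse system exists. It is $1/\mu$-Lipschitz on $\ell_+$, and therefore, by causality, on every truncation.

By \eqref{eq:ss}, $\|\Pc^au-\Pc^bu\|_T\le c|a-b|$. Writing $u=(\Pc^b)^{-1}\Pc^bu$ in \eqref{eq:ria} and $y=\Pc^b(\Pc^b)^{-1}y$ in \eqref{eq:rib} yields both bounds.

For contraction we use Datko's argument \cite{datko}. Take two solutions of the inverse system with the same $y$, and let $\Delta x$ be their state difference. By \eqref{eq:ria}, their signals $u$ differ by at most $c|\Delta x_0|$ in $\ell_2$. The state version of \eqref{eq:ss} and time invariance give
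\[
V_t:=\sum_{s\ge t}|\Delta x_s|^2\le c_1|\Delta x_t|^2
\]
for some $c_1>1$. Thus $V_{t+1}\le(1-1/c_1)V_t$, and the inverse is contracting.
\end{proof}

Now close a unity negative feedback loop around \eqref{eq:sys}, so that $u_t+h(x_t,u_t)=r_t$. Call the loop \emph{incrementally stable} if this equation is always uniquely solvable for $u_t$, the closed loop is contracting, and $r\mapsto u$ is Lipschitz on truncations, uniformly in the horizon and the initial state.

The SRG of $\Pc^a$ consists of the complex numbers with modulus $\|\Delta y\|/\|\Delta u\|$ and argument plus or minus the angle between $\Delta u$ and $\Delta y$, over pairs of distinct inputs in $\ell_+$.

\begin{corollary}\label{cor:nyq}
Under Assumption~\ref{as}, the loop is incrementally stable if and only if
\[
\mu:=\inf_a\operatorname{dist}\bigl(-1,\operatorname{SRG}(\Pc^a)\bigr)>0\quad\text{and}\quad\ind(I+\Pc)=0 .
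\]
The incremental gain of $r\mapsto u$ is then exactly $1/\mu$. If $f,h$ are differentiable at some equilibrium, the index condition can be replaced by well-posedness and stability of the loop linearized there.
\end{corollary}
\begin{proof}
A point $z$ of the SRG satisfies $|1+z|=\|\Delta u+\Delta y\|/\|\Delta u\|$. So $\mu$ is the best constant in the first condition of Theorem~\ref{thm:robust} for the output map $u+h(x,u)$. The closed loop is the inverse of that system, and the necessity proof used only \eqref{eq:trunc}. The last statement follows from Claim 5 of Theorem~\ref{thm:index}, since the open-loop linearization is stable.
\end{proof}

\section{Existence of Inner--Outer Factorizations}
\subsection{Linear Inner Factors}
A \emph{stable dynamic orthogonal layer} is a square linear system whose realization matrix is orthogonal and whose state matrix is Schur stable. This is the all-pass layer of \cite{zwm} without bias terms. It acts unitarily on $\ell_2$. For a finitely supported past input $p\in\ell_-$, let
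\[
M_p=\{\Pi_+\Pc(p+v):v\in\ell_+\}
\]
be the set of future outputs that can still be produced.

\begin{thm}\label{thm:io}
For a plant $\Pc$ that is bounded below, the following are equivalent.
\begin{enumerate}
\item $\Pc=\Ob\circ\G$, with $\Ob$ a stable dynamic orthogonal layer and $\G$ outer.
\item For every $y\in\ell_2$ we have $\Pc_y=\Theta_y\circ\Gamma_y$, where $\Gamma_y$ is a causal bijection of $\ell_2$ with causal inverse, and $\|\Theta_yv\|=\|v\|$ for all $v\in\ell_2$.
\item For every $p$ and every $r\in\ell_+$, exactly one $v\in\ell_+$ minimizes $\|\Pi_+\Pc(p+v)-r\|$.
\item Every $M_p$ is convex.
\end{enumerate}
In that case $\Ob$ can be taken with $\ind\Pc$ states. If $\Pc$ comes from \eqref{eq:sys} under Assumption~\ref{as}, then $\G$ is realized by the same $f$ and a new Lipschitz output map.
\end{thm}
\begin{remark}
Statement 2 asks for an energy-preserving factorization, in the spirit of \cite{ball}, about each trajectory separately. Its factors may be nonlinear, time-varying, discontinuous, and different for each trajectory. The theorem shows that a single linear inner factor then serves for all trajectories. The Mazur--Ulam theorem does not apply here, since $\Theta_y$ need not preserve distances.
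\end{remark}
\begin{proof}
1)$\Rightarrow$2): Take $\Theta_y=\Ob$ and centre $\G$ at $\Rc y$.

2)$\Rightarrow$3): Take $y=r$. By causality, the squared cost differs by a constant from
\[
\|\Pc(p+v)-r\|^2=\|\Gamma_r(p+v-\Rc r)\|^2 .
\]
The map $\Gamma_r$ sends each coset of $\ell_+$ bijectively onto a coset of $\ell_+$. A coset has exactly one element of least norm.

3)$\Rightarrow$4): Let $\Pi_+\Pc(p+v^j)$ be a minimizing sequence for the distance from $r$. By \eqref{eq:below} the $v^j$ are bounded, so a subsequence converges coordinatewise to some $v\in\ell_+$. The outputs then converge coordinatewise, hence weakly, to $\Pi_+\Pc(p+v)\in M_p$. This limit is a minimizer, so the distances to $r$ converge to its distance, and the convergence is strong. The Efimov--Stechkin theorem applies.

4)$\Rightarrow$1): We proceed in three steps.

\emph{Each $M_p$ is affine.} Take any point of $M_p$, produced by an input $p+v_0$, and put $y=\Pc(p+v_0)$. Then $M=\Pc_y\ell_+$ is the translate of $M_p$ that moves this point to $0$. Fix $\zeta\in M$, and set $\chi=\nu/\mu$ and $s=1/(2+\chi+\chi^2)$.

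For $\eta\in\ell_+$ with $\|\eta\|\le\|\zeta\|$, write $\Rc_y\eta=w+v$ with $w\in W_y$ and $v\in\ell_+$. By convexity there is a unique $v'\in\ell_+$ with
\[
\Pc_yv'=(1-s)\Pc_yv+s\zeta .
\]
Define continuous maps into $\ell_+$ by
\[
F(\eta)=\Pc_y(w+v'),\qquad J(\eta)=\eta-\frac{F(\eta)}{1-s}.
\]
We have $\|F(\eta)-\eta\|\le\chi s\|\zeta-\Pc_yv\|\le s\chi(1+\chi)\|\zeta\|$. Hence
\[
\|J(\eta)\|\le\frac{s(1+\chi+\chi^2)}{1-s}\|\zeta\|=\|\zeta\|.
\]
Moreover,
\begin{align*}
(1-s)J(\eta)={}&(1-s)[\Pc_y(w+v)-\Pc_yv]\\
&-[\Pc_y(w+v')-\Pc_yv']-s\zeta ,
\end{align*}
so $J$ takes values in a compact set by \eqref{eq:tail2}. At a fixed point of $J$ we have $F(\eta)=0$, so $v'=0$ and
\[
-\frac{s}{1-s}\zeta=\Pc_yv\in M .
\]
Thus every segment in $M_p$ can be prolonged beyond either endpoint by a fixed fraction of its length. By repetition and convexity, $M_p$ contains the line through any two of its points. It is closed, being a bi-Lipschitz image of $\ell_+$.

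\emph{A common subspace.} Put $L=M_0$, a closed linear subspace with $SL\subset L$. The Hausdorff distance between $M_p$ and $L$ is at most $\nu\|p\|$, so $M_p$ is a translate of $L$. Therefore
\begin{equation}\label{eq:L}
\Pc_y\ell_+\subset L,\qquad\Rc_yL\subset\ell_+
\end{equation}
whenever $\Rc y$ is finitely supported. Both subspaces are weakly closed, so truncating $\Rc y$ extends \eqref{eq:L} to all $y\in\T$. Differentiating at a regular $y$ gives
\begin{equation}\label{eq:AL}
A_y\ell_+=L .
\end{equation}
So $L$ has codimension $k=\ind\Pc$ in $\ell_+$.

\emph{The factors.} We use the wandering subspace construction \cite{halmos}. Let $X=\ell_+\ominus L$ and $N=L\ominus SL$, and identify $\R^m$ with the signals supported at time $0$. Then
\[
X\oplus N=\ell_+\ominus SL=\R^m\oplus SX ,
\]
so $\dim X=k$ and $\dim N=m$. For $\xi\in X$ and $v\in N$, write $\xi+v=y_0+S\xi^+$. The map $(\xi,v)\mapsto(\xi^+,y_0)$ is orthogonal, and in orthonormal bases it defines a layer $\Ob$. Its state matrix is the left shift on $X$, whose powers tend to zero. Its response to an impulse $v\in N$ is the signal $v$ itself. Hence $\Ob\ell_+=\bigoplus_{t\ge0}S^tN=L$.

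The operators $\G=\Ob^{-1}\circ\Pc$ and $\G^{-1}=\Rc\circ\Ob$ are localized, and by \eqref{eq:L} both are causal. Finally, for $u\in\ell_2$, $(\G u)_0$ is the projection of $\Pi_+\Pc u$ onto $N$. By causality we may set $u_t=0$ for $t>0$ when computing it. In the state-space case it is therefore a Lipschitz function of $(x_0,u_0)$, by \eqref{eq:ss}.
\end{proof}

\begin{corollary}\label{cor:fragile}
Suppose $\Pc$ satisfies the statements of Theorem~\ref{thm:io} and $\ind\Pc\ge1$. Then there are bounded smooth static maps $\phi$, of arbitrarily small size and Lipschitz constant, such that $\Pc+\phi$ is bounded below but satisfies none of them.
\end{corollary}
\begin{proof}
Choose $e\in X$ and $\tau$ with $e_\tau\ne0$. The signal $e$ decays exponentially, because the left shift on $X$ is Schur stable. Put $\phi(u)=\epsilon\sin(u^1)e_\tau$, where $u^1$ is the first component of $u$ and $\epsilon$ is small. For $v\in\ell_+$,
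\[
\langle e,(\Pc+\phi)v\rangle=\sum_te_t^\top\phi(v_t).
\]
This is bounded and not identically zero. So $(\Pc+\phi)\ell_+$ is not a linear subspace, and Statement 1 fails.
\end{proof}

\subsection{Nearly Linear Inner Factors}
We next add $m$ channels that enter and leave with value zero. Let $\Ob_d=\operatorname{diag}(I,S^d)$, an orthogonal layer on $2m$ channels.

\begin{thm}\label{thm:pad}
Let $\Pc$ be a plant that is bounded below, and let $0<\epsilon<1$. There are a delay $d=O(1+\log(1/\epsilon))$ and plants $\G,\Theta$ on $2m$ channels such that $\G$ is outer, $\Theta-\Ob_d$ is $\epsilon$-Lipschitz on $\ell_2$, and
\begin{equation}\label{eq:pad}
\Theta(\G(u,0))=(\Pc u,0)\qquad\text{for all }u\in\T .
\end{equation}
Conversely, a plant with such a factorization for one $\epsilon<1$ is bounded below.
\end{thm}
\begin{remark}
The value $\epsilon=0$ is not attainable in general. If \eqref{eq:pad} holds with $\Theta$ a stable dynamic orthogonal layer, then every $M_p$ is a translate of $\{\eta:(\eta,0)\in\Theta\ell_+\}$, and Theorem~\ref{thm:io} applies. In our construction the gain of $\G^{-1}$ grows like $1/\epsilon$, and $\Theta$ need not have finite state dimension. The idea of computing an output and then erasing the input with an inverse is Bennett's \cite{bennett}.
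\end{remark}
\begin{proof}
Given $u,y\in\T$ and a time $t$, let $u^{\le t}$ be $u$ set to zero after $t$. Let $\hat y^t$ equal $y$ up to time $t$ and $\Pc u^{\le t}$ afterwards. Define the causal localized operator
\[
\Psi(u,y)_t=(\Rc\hat y^t)_{t-d}.
\]
If $y=\Pc u$, then $\hat y^t=\Pc u^{\le t}$, so $\Psi(u,\Pc u)=S^du$. By \eqref{eq:loc} and \eqref{eq:decay}, increments satisfy
\[
|\Delta\Psi_t|\le\frac2\mu\sum_{s\le t}\beta^{|t-d-s|}|\Delta y_s|+c\beta^d\sum_{s\le t}\alpha^{t-s}|\Delta u_s| .
\]
Thus $\|\Delta\Psi\|\le c_2\|\Delta y\|+c_2\beta^d\|\Delta u\|$, with $c_2$ independent of $d$. Put $\delta=\epsilon/(2c_2)$, take the least $d\geq0$ with $\beta^d\le\delta$, and define
\begin{align*}
\G(u,w)&=(\Pc u+w,\ \delta u),\\
\Theta(y,v)&=\bigl(y,\ S^dv-\delta\Psi(v/\delta,y)\bigr).
\end{align*}
The inverse $\G^{-1}(y,v)=(v/\delta,\,y-\Pc(v/\delta))$ is a plant. The gain of $\Theta-\Ob_d$ is at most $c_2\delta+c_2\beta^d\le\epsilon$, and \eqref{eq:pad} holds by substitution.

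Conversely, $\Theta$ is bounded below by $1-\epsilon$, and an outer $\G$ is bounded below. By \eqref{eq:pad}, so is $\Pc$.
\end{proof}

\section{Illustrative Examples}
\subsection{A Plant with a Moving Zero}
Let $\psi:\R\to\R$ be $\frac12$-Lipschitz with $\psi(0)=0$, and consider
\[
y_t=u_{t-1}-\psi(u_t).
\]
This plant is bounded below by $\frac12$. At a constant input where $\psi$ has slope $a$, its linearization is $z^{-1}-a$, so the index is $1$. The range of that linearization on $\ell_+$ is the orthogonal complement of $(1,a,a^2,\dots)$.

By \eqref{eq:AL}, a factorization \eqref{eq:io} forces all these slopes to agree. So it exists exactly when $\psi$ is linear. For $\psi(u)=\frac12\max(u,0)$, Theorem~\ref{thm:io} shows that some least-squares tracking problem has more than one solution. Theorems~\ref{thm:inv} and \ref{thm:pad} still apply.

\subsection{A Test for Contraction}
The results also apply to dynamics that are not known to be stable. Let $F:\R^n\to\R^n$ be globally Lipschitz with $F(0)=0$. Then $x_t=F(x_{t-1})+w_t$ is contracting, uniformly over inputs $w$, if and only if both of the following hold:
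\begin{itemize}
\item the operator $x\mapsto(x_t-F(x_{t-1}))_t$ is bounded below;
\item the Jacobian of $F$ is Schur stable at one point where it exists.
\end{itemize}
For sufficiency, realize the operator with its previous input as the state. It satisfies Assumption~\ref{as}, and its initial state only adds a constant to the first output. Its linearization at a constant $\bar x$ is $I-z^{-1}DF(\bar x)$, so Theorem~\ref{thm:robust} applies. Necessity follows from \eqref{eq:ss} and from contraction at the equilibrium with $w=\bar x-F(\bar x)$.

\section{Internal Model Control}
The internal model controller of \cite[Prop.~1]{zwm} uses \eqref{eq:io} to build a causal Lipschitz approximate inverse that is exact in steady state. Such an inverse exists without the factorization.

\begin{prop}\label{prop:imc}
Let $\Pc$ be a plant that is bounded below. For each $d\ge0$ there is a plant $\Q_d$, depending only on the latest $2d+1$ samples, whose incremental $\ell_2$ gain is at most $\frac{2(1+\beta)}{\mu(1-\beta)}$ and which satisfies
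\begin{equation}\label{eq:imc}
\|\Pc\Q_dr-S^dr\|\le\frac{4\nu\beta^{d+1}}{\mu(1-\beta)^2}\,\|r-Sr\|
\end{equation}
for every $r\in\T$ with $r-Sr\in\ell_2$.
\end{prop}
\begin{remark}
With an exact model and no disturbance, $\Pc\circ\Q_d$ is the reference response of the internal model loop. It is exponentially close to a pure delay, and it has zero steady-state error to steps. The bound on the controller gain, which sets the small-gain margin against model error, does not depend on $d$.
\end{remark}
\begin{proof}
For $\tau=t-d$, let $\tilde r$ agree with $r$ on $[\tau-d,\tau+d]$ and keep its endpoint values outside that interval. Define $(\Q_dr)_t=(\Rc\tilde r)_\tau$. The gain bound follows from \eqref{eq:decay} and Minkowski's inequality. Also by \eqref{eq:decay}, $|(\Q_dr)_t-(\Rc r)_\tau|$ is at most
\[
\frac2\mu\sum_{i\ge1}\beta^{d+i}\bigl(|r_{\tau+d+i}-r_{\tau+d}|+|r_{\tau-d-i}-r_{\tau-d}|\bigr).
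\]
Take the $\ell_2$ norm in $\tau$, use $\|r-S^ir\|\le i\|r-Sr\|$, and apply the gain bound $\nu$ of $\Pc$.
\end{proof}

\section{Conclusion}
For square, contracting, globally Lipschitz systems in discrete time, one incremental energy inequality gives a global stable inverse and an integer count of unstable zeros. That count is the only obstruction to a causal inverse, which leads to exact criteria for robust invertibility and feedback stability. A linear all-pass factor can be extracted precisely when the sets of achievable future outputs are convex. With zero padding, a nearly linear one can always be extracted.

We have not given an efficient test for the energy inequality itself. It also remains open to characterize the unpadded plants of the form $\G_2\circ\Ob\circ\G_1$ with both $\G_1$ and $\G_2$ outer.

\begin{thebibliography}{99}
\bibitem{zwm} Y. Zhang, R. Wang, and I. R. Manchester, ``Robustly invertible nonlinear dynamics and the BiLipREN: From inversion-based control to generative trajectory modelling,'' arXiv:2607.10026, 2026.
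\bibitem{ren} M. Revay, R. Wang, and I. R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
\bibitem{dcp} S. Devasia, D. Chen, and B. Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Autom. Control}, vol. 41, 1996.
\bibitem{pavlov} A. Pavlov and K. Y. Pettersen, ``A new perspective on stable inversion of non-minimum phase nonlinear systems,'' \emph{Model. Identif. Control}, vol. 29, 2008.
\bibitem{liu} Z. Liu, ``Global output lifting and surjectivity in invertible nonlinear MIMO systems,'' arXiv:2610.00160, 2026.
\bibitem{demko} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol. 43, 1984.
\bibitem{sun} Q. Sun, ``Localized nonlinear functional equations and two sampling problems in signal processing,'' \emph{Adv. Comput. Math.}, vol. 40, 2014.
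\bibitem{ryu} E. K. Ryu, R. Hannah, and W. Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol. 194, 2022.
\bibitem{chaffey} T. Chaffey, F. Forni, and R. Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{iqc} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{sacker} R. J. Sacker and G. R. Sell, ``Existence of dichotomies and invariant splittings for linear differential systems I,'' \emph{J. Differential Equations}, vol. 15, 1974.
\bibitem{gnvw} D. Gross, V. Nesme, H. Vogts, and R. F. Werner, ``Index theory of one dimensional quantum walks and cellular automata,'' \emph{Commun. Math. Phys.}, vol. 310, 2012.
\bibitem{ball} J. A. Ball and J. W. Helton, ``Inner-outer factorization of nonlinear operators,'' \emph{J. Funct. Anal.}, vol. 104, 1992.
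\bibitem{vds} A. van der Schaft, \emph{$L_2$-Gain and Passivity Techniques in Nonlinear Control}, 3rd ed. Springer, 2017.
\bibitem{granas} A. Granas and J. Dugundji, \emph{Fixed Point Theory}. Springer, 2003.
\bibitem{deutsch} F. Deutsch, \emph{Best Approximation in Inner Product Spaces}. Springer, 2001.
\bibitem{bottcher} A. B\"ottcher and B. Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd ed. Springer, 2006.
\bibitem{hedlund} G. A. Hedlund, ``Endomorphisms and automorphisms of the shift dynamical system,'' \emph{Math. Systems Theory}, vol. 3, 1969.
\bibitem{datko} R. Datko, ``Extending a theorem of A. M. Liapunov to Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol. 32, 1970.
\bibitem{halmos} P. R. Halmos, ``Shifts on Hilbert spaces,'' \emph{J. Reine Angew. Math.}, vol. 208, 1961.
\bibitem{bennett} C. H. Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Dev.}, vol. 17, 1973.
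\end{thebibliography}

\end{document}
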